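# Online Assignment with Smaller Forecasts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vee, Vassilvitskii and Shanmugasundaram showed that $n$ guaranteed advertising contracts can be served near-optimally, without state, from a plan of $n$ numbers computed on a sample. Their sample for a contract grows with $n$, with a condition number of the objective, and with the ratio of the contract's eligible supply to its demand. That ratio is unbounded, and we study when it can be avoided.

Assume, as they do, that the demands stay feasible when raised by a factor $1+\varepsilon$, and suppose each visit matches at most $D\le n$ contracts. We obtain their guarantee with probability $1-\delta$ from the following numbers of samples per contract.

- For the weighted quadratic representativeness objective, $O(D\varepsilon^{-2}\log(n/\delta))$ suffice, whatever the supplies, demands and weights.
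- For a wider class of costs that depend only on the contract, $O(D\varepsilon^{-3}\log(n/\delta))$ suffice.
- For every separable strictly convex objective, $O((1+r/\varepsilon^2)\log(n/\delta))$ suffice. Here $r$ is a given bound on the relative variance of the contract's share in the optimal allocations for nearby demands. The supply-to-demand ratio is always such a bound.

For small $\varepsilon$ and $\delta$, all three bounds are optimal in the worst case, up to constants, among stateless schemes. Pre-processing takes pseudo-polynomial time.

**Keywords:** Online Matching, Guaranteed Delivery, Sample Complexity

## 1. INTRODUCTION

A publisher who sells guaranteed display advertising promises each advertiser a number of visits from a target audience. Audiences overlap, so the promises compete. Advertisers also want a representative cross-section of their audience, which gives the publisher a convex objective to minimize.

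Vee, Vassilvitskii and Shanmugasundaram [17] solve this problem with a *compact allocation plan*. Offline, they sample future visits from each audience and compute one price per contract. Online, a server splits each visit using only these prices. Let there be $n$ contracts, and let contract $j$ ask for $d_j$ of the $\sigma_j$ visits that it targets. Their main theorem draws

$$\Theta\!\left(\frac{n}{\varepsilon^2}\cdot\frac{\sigma_j}{d_j}\cdot\log\frac{n\,\mathrm{Str}}{\delta}\right)$$

samples for contract $j$, where the *stretch* $\mathrm{Str}$ is a condition number. If the demands $(1+\varepsilon)d$ are feasible, then with probability $1-\delta$ the plan is *$\varepsilon$-good*. This means that it meets every demand and costs no more than the optimum for $(1+\varepsilon)d$.

The factor $\sigma_j/d_j$ makes the smallest campaigns the most expensive to plan. A contract that buys one visit in a million needs millions of samples. This looks unavoidable, because its competitors might leave it only a sliver of its audience, and a smaller sample would miss that sliver. We show that the factor can be replaced in general, and removed for the objective that motivated [17].

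### 1.1 Online allocation with smaller forecasts

Write $\theta_j=d_j/\sigma_j$, and let each visit match at most $D$ contracts. We keep the sampling access, the feasibility assumption, the plan size and the guarantee of [17]. The table omits constants and a factor $\log(n/\delta)$. The classes of objectives are defined in Section 2.2.

| Objective | Samples for contract $j$ | Worst-case total |
|---|---|---|
| Separable (Theorem 2) | $1+r_j/\varepsilon^2$ | $nr/\varepsilon^2$, if all $r_j\le r$ and $r\ge2$ |
| Uniform (Theorem 3) | $\min\{1/\theta_j,\ D/\varepsilon\}/\varepsilon^2$ | $nD/\varepsilon^3$ |
| Representative (Theorem 4) | $\max\{1,\min\{1/\theta_j,\ D^2\theta_j\}\}/\varepsilon^2$ | $nD/\varepsilon^2$ |

The first row covers every well-structured objective of [17] and uses their serving rule. The input $r_j$ must bound the relative variance of the contract's optimal share, as defined in Section 2.3. The choice $r_j=\sigma_j/d_j$ is always valid, and it already saves the factor $n$ and the stretch. If the optimal shares never exceed a constant multiple of $\theta_j$, a constant $r_j$ is valid.

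The other two rows need no variance bound and change the serving rule slightly. In the last row the hardest contracts have $\theta_j\approx1/D$, and smaller contracts need *fewer* samples. Taking $D=n$ gives a total of $O(n^2\varepsilon^{-2}\log(n/\delta))$ with no other parameter.

Theorem 6 proves matching lower bounds for the last column when $\varepsilon$ and $\delta$ are small. They hold for stateless schemes with adaptive sampling and plans of any size.

Our method has a computational cost. Pre-processing raises prices in small steps, whereas [17] solves one convex program. In general the number of steps is proportional to $n$ times the stretch. For the representative objective it is polynomial in $n$, $1/\varepsilon$ and the ratio between the contract weights.

### 1.2 Related work

Representative allocations were proposed by Ghosh et al. [10]. Chen et al. [5] and Bharadwaj et al. [4] developed the plans of [17] into practical systems.

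Learning dual prices from a sample goes back to Devanur and Hayes [6], with extensions to packing programs in [3, 9]. Hsu et al. [12] prove by uniform convergence that prices for $n$ goods generalize when each good has $\tilde\Omega(n/\varepsilon^2)$ copies in the sampled market. Teng and Wang [16] learn static prices from $\tilde O(n/\varepsilon^2)$ samples per agent, assuming large budgets and generic distributions.

Algorithms that adapt while serving need budgets only logarithmic in $n$ [2, 15]. Faw, Singla and Wang [7] recently obtained such bounds with decisions that ignore the online history but consult the stored sample. Given a $p$-fraction of the requests, they need budgets of order $p^{-1}\varepsilon^{-2}\log(n/\varepsilon)$.

The results of [7, 12, 16] allow more general requests than ours. However, each asks the sample to contain at least about $\varepsilon^{-2}$ units of every budget. In our setting that requirement is the factor $\sigma_j/d_j$.

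We use several known ideas. Least equilibria and ascending prices for substitutes go back to Kelso and Crawford [14]. Agarwal, Kakade and Yang [1] analyze Markov decision processes by leaving out one state's samples, so that only a scalar parameter remains. Section 3.1 follows the same pattern. We also use the median of means [13]. The floor in Section 4.3 resembles defensive importance sampling [11]. The logarithm in our lower bound arises as it does in computing with noisy bits [8].

## 2. BACKGROUND AND DEFINITIONS

Throughout, $0<\varepsilon\le1$, $0<\delta\le1/2$ and $\lambda=\varepsilon/16$. Vector inequalities are coordinatewise, $e_j$ is a unit vector, and $\mathbf 1$ is the all-ones vector. Real arithmetic is exact.

### 2.1 Online allocation with forecast

An instance $\mathcal P$ has a finite bipartite graph $(I\cup J,E)$, supplies $s_i>0$ for the nodes $i\in I$, and demands $d_j>0$ for the $n$ contracts $j\in J$. We write $\Gamma(\cdot)$ for neighborhoods. The number $D$ is a known bound on $|\Gamma(i)|$ for $i\in I$. Put

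$$\sigma_j=\sum_{i\in\Gamma(j)}s_i,\qquad \theta_j=d_j/\sigma_j .$$

A *sample for $j$* is a node $i\in\Gamma(j)$ drawn with probability $s_i/\sigma_j$. The symbols $\mathbb E_j$ and $\mathrm{Var}_j$ refer to this distribution.

An *allocation* is a vector $x\in[0,1]^E$ with $\sum_{j\in\Gamma(i)}x_{ij}\le1$ for every $i$. It *meets* demands $b$ if $\sigma_j\mathbb E_j[x_{ij}]\ge b_j$ for all $j$. It is *feasible* if it meets $d$.

Pre-processing knows $J,d,\sigma$ and $D$. It draws independent samples for contracts of its choice and outputs a plan. A sampled or arriving node is seen only through its *description*, which consists of its neighborhood and the cost functions on its edges. The scheme is *stateless* if the shares of an arriving node depend only on the plan and that node's description. The serving rule of [17] has this form.

### 2.2 Objective function

All objectives in this paper are *separable*, by which we mean

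$$F(x)=\sum_{(i,j)\in E}s_iF_{ij}(x_{ij}),$$

with each $F_{ij}$ continuous and strictly convex on $[0,1]$. Up to an additive constant, this includes the well-structured objectives of [17].

**Definition 1.** The objective is *uniform* if $F_{ij}=F_j$ is a known function that depends only on $j$, is differentiable on $(0,1]$, and satisfies
$$uF_j'(u)\ge c_j(u-\theta_j)\qquad(0<u\le1)$$
for some $c_j\ge0$. It is *representative* if, for known weights $V_j>0$,
$$F_{ij}(u)=F_j(u)=\frac{V_j}{2\theta_j}(u-\theta_j)^2 .$$

Every nondecreasing differentiable $F_j$ satisfies the inequality with $c_j=0$. The representative cost and the relative entropy $V_j(u\ln(u/\theta_j)-u+\theta_j)$ satisfy it with $c_j=V_j$.

### 2.3 Robustness

When demands $b$ can be met, let $x^b$ be the unique cheapest allocation that meets them. Following [17], $\mathcal P$ is *$\varepsilon$-feasible* if $(1+\varepsilon)d$ can be met. We then write $x^+=x^{(1+\varepsilon)d}$. An allocation $x$ is *$\varepsilon$-good* if it is feasible and $F(x)\le F(x^+)$.

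The *relative variance* of contract $j$ in an $\varepsilon$-feasible instance is

$$\rho_j=\sup_{d\le b\le(1+\varepsilon)d}\ \frac{\mathrm{Var}_j[x^b_{ij}]}{(\mathbb E_j[x^b_{ij}])^2}.$$

If all these shares are at most $h$, then $\rho_j\le h/\theta_j$, because their mean is at least $\theta_j$. In particular, $\rho_j\le\sigma_j/d_j$.

## 3. COMPACT ALLOCATION PLAN

We first recall the serving rule of [17]. Let $g_{ij}(z)$ be the minimizer of $F_{ij}(u)-zu$ over $u\in[0,1]$. This function is continuous and nondecreasing, and it tends to $0$ as $z\to-\infty$. For prices $\alpha\in[0,\infty)^J$, define

$$\beta_i(\alpha)=\min\Big\{\beta\ge0:\sum_{j\in\Gamma(i)}g_{ij}(\alpha_j-\beta)\le1\Big\},$$

$$\tilde x_{ij}(\alpha)=g_{ij}(\alpha_j-\beta_i(\alpha)),\qquad \mu_j(\alpha)=\mathbb E_j[\tilde x_{ij}(\alpha)].$$

A *tick* is a number $\eta>0$ such that $g_{ij}(z+\eta)-g_{ij}(z)\le\lambda\theta_j$ for all edges and all $z$. One exists because each $g_{ij}$ is bounded, monotone and continuous, hence uniformly continuous. If all $F_{ij}''\ge c>0$, we may take $\eta=\lambda c\min_j\theta_j$, which is the grid spacing of [17] up to a constant. We assume that a tick is given. Its size never affects the number of samples.

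Our plans lie on the grid $\mathcal A=\{0,\eta,2\eta,\dots\}^J$. Write

$$P_j(r)=\{\alpha\in\mathcal A:\mu_j(\alpha)\ge(1+r\lambda)\theta_j\}.$$

We also write $\alpha'\succeq_j\alpha$ if $c=\alpha'_j-\alpha_j$ is nonnegative and $\alpha'\le\alpha+c\mathbf 1$. In words, the price of $j$ has not fallen, and no other price has risen by more.

**Lemma 1.**

*(a) $\tilde x(\alpha)$ is the unique allocation minimizing $F(x)-\sum_j\alpha_j\sigma_j\mathbb E_j[x_{ij}]$. Hence, for every allocation $x$,*
$$F(\tilde x(\alpha))\le F(x)-\sum_j\alpha_j\sigma_j\big(\mathbb E_j[x_{ij}]-\mu_j(\alpha)\big).\tag{1}$$

*(b) If $\alpha'\succeq_j\alpha$, then $\tilde x_{ij}(\alpha')\ge\tilde x_{ij}(\alpha)$ for all $i\in\Gamma(j)$.*

*(c) If $\alpha\le\alpha'\le\alpha+\eta\mathbf 1$, then $|\tilde x_{ij}(\alpha')-\tilde x_{ij}(\alpha)|\le\lambda\theta_j$ on every edge.*

*(d) If $\mathcal P$ is $\varepsilon$-feasible, then $\bigcap_jP_j(14)$ is nonempty.*

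*Proof.* (a) The share $\tilde x_{ij}$ minimizes $F_{ij}(u)-(\alpha_j-\beta_i)u$. By continuity, $\beta_i>0$ implies $\sum_j\tilde x_{ij}=1$. Summing over $j\in\Gamma(i)$, every allocation $x$ therefore satisfies
$$\sum_j\big(F_{ij}(\tilde x_{ij})-\alpha_j\tilde x_{ij}\big)\le\sum_j\big(F_{ij}(x_{ij})-\alpha_jx_{ij}\big)+\beta_i\Big(\sum_jx_{ij}-1\Big).$$
The last term is nonpositive. Multiply by $s_i$ and sum over $i$. Uniqueness follows from strict convexity.

(b) If $\alpha'\le\alpha+c\mathbf 1$ with $c\ge0$, the definition gives $\beta_i(\alpha')\le\beta_i(\alpha)+c$. Taking $c=\alpha_j'-\alpha_j$ shows that $\alpha_j-\beta_i$ does not decrease.

(c) The same inequality, used with $c=0$ and $c=\eta$, shows that $\beta_i$ rises by an amount in $[0,\eta]$. So does $\alpha_j$. Their difference thus moves by at most $\eta$.

(d) The allocation $x^+$ strictly exceeds the demands $b=(1+15\lambda)d$. By Slater's condition, $x^b$ minimizes the Lagrangian in (a) for some multipliers $\alpha\ge0$, so $x^b=\tilde x(\alpha)$. Round $\alpha$ up to the grid and apply (c). □

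### 3.1 Key property: two checks per contract

Call $T\subseteq\mathcal A$ *$j$-monotone* if it contains every grid point $\alpha'\succeq_j\alpha$ whenever it contains $\alpha$. By Lemma 1(b), the sets $P_j(r)$ are $j$-monotone. Unions and intersections of $j$-monotone sets are $j$-monotone.

Membership in such a set is preserved by lowering prices other than $\alpha_j$, and by raising all prices equally. The set is also closed under coordinatewise minimum: start from the vector with the smaller $j$-th price and lower its other prices. Consequently, a nonempty intersection of such sets, for various $j$, has a least element.

Each contract will use its own samples to define a $j$-monotone set $S_j$ of prices that it accepts. The plan will be the least vector that all contracts accept. The next theorem says that it is enough for each contract to judge any *fixed* price vector correctly with high probability. Moreover, only vectors that are nearly in equilibrium matter. This second point is what lets the sample size depend on the variance at the optimum.

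**Theorem 1.** *Let $U_j\subseteq L_j\subseteq K_j$ be fixed $j$-monotone sets, for $j\in J$, such that*

*(i) $\bigcap_jU_j\neq\emptyset$, and*

*(ii) if $\alpha\in L_j$, then every grid point $\alpha'$ with $\alpha-\eta\mathbf 1\le\alpha'\le\alpha$ lies in $K_j$.*

*Call $\alpha\in\mathcal A$ critical if $\alpha\in K_k$ and $\alpha-\eta e_k\notin U_k$ for every $k$. The second condition is automatic when $\alpha_k=0$.*

*Let $S_j$ be independent random $j$-monotone sets. Suppose that for every $j$ and every fixed critical $\alpha$,*
$$\Pr[\alpha\notin S_j]\le\frac{\delta}{2n}\ \text{ if }\alpha\in U_j,\qquad \Pr[\alpha\in S_j]\le\frac{\delta}{2n}\ \text{ if }\alpha\notin L_j.\tag{2}$$

*Then, with probability at least $1-\delta$, the set $\bigcap_jS_j$ has a least element $\hat\alpha$ that is critical, lies in every $L_j$, and lies below every point of $\bigcap_jU_j$.*

The proof in [17] takes a union bound over a grid of $\mathrm{Str}^n$ price vectors. We instead show that the other contracts confine the plan to a path that does not depend on $S_j$. Only two points of this path need checking.

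**Lemma 2.** *Fix $j$, and let $Q=\bigcap_{k\ne j}T_k$ be nonempty, where each $T_k$ is $k$-monotone. For $a\in\{0,\eta,2\eta,\dots\}$, let $\gamma(a)$ be the least element of $Q\cap\{\alpha:\alpha_j\ge a\}$. Then*
$$\gamma_j(a)=a,\qquad \gamma(a)\le\gamma(a+\eta)\le\gamma(a)+\eta\mathbf 1 .$$
*If a $j$-monotone set $T$ meets $Q$, there is an entry point $a_T$ such that $\gamma(a)\in T$ exactly when $a\ge a_T$. The least element of $Q\cap T$ is $\gamma(a_T)$.*

*Proof.* Raising all prices equally preserves $Q$, so $\gamma(a)$ exists and $\gamma(a+\eta)\le\gamma(a)+\eta\mathbf 1$. Lowering the $j$-th price preserves $Q$, so $\gamma_j(a)=a$. The defining sets shrink as $a$ grows, so $\gamma$ is nondecreasing. In particular $\gamma(a+\eta)\succeq_j\gamma(a)$, and the path never leaves $T$ after entering it.

Now let $\alpha\in Q\cap T$. Then $\gamma(\alpha_j)\le\alpha$, with equality in coordinate $j$, so $\gamma(\alpha_j)\in T$. Thus $a_T$ exists and $\gamma(a_T)\le\gamma(\alpha_j)\le\alpha$. □

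*Proof of Theorem 1.* We first study the corrected sets
$$C_j=(S_j\cap K_j)\cup U_j .$$
They are $j$-monotone and satisfy $U_j\subseteq C_j\subseteq K_j$. By (i), their intersection has a least element $\alpha^\circ$, which lies below every point of $\bigcap_jU_j$.

Fix $j$ and condition on all $S_k$ with $k\ne j$. This fixes $Q=\bigcap_{k\neq j}C_k$, its path $\gamma$, and the entry points $a_L\le a_U$ of $L_j$ and $U_j$. We claim that $\gamma(a)$ is critical whenever $\max\{0,a_L-\eta\}\le a\le a_U$.

- For $k\ne j$, we have $\gamma(a)\in C_k\subseteq K_k$. If $\gamma(a)-\eta e_k$ were in $U_k$, it would be in $Q$, contradicting the minimality of $\gamma(a)$.
- For $j$ itself, $\gamma(a)\in L_j\subseteq K_j$ when $a\ge a_L$. When $a=a_L-\eta$, Lemma 2 and (ii) give $\gamma(a)\in K_j$. If $\gamma(a)-\eta e_j$ were in $U_j$, it would be a point of $Q\cap U_j$ with $j$-th price below $a_U$, contradicting Lemma 2.

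This proves the claim. By independence and (2), with probability at least $1-\delta/n$ the set $S_j$ contains $\gamma(a_U)$ and, if $a_L>0$, excludes $\gamma(a_L-\eta)$. Its entry point $a_S$ then lies in $[a_L,a_U]$.

In that event $\gamma(a_S)\in S_j\cap L_j\subseteq C_j$, while earlier points of the path are in neither $S_j$ nor $U_j$. So $a_S$ is also the entry point of $C_j$, and $\alpha^\circ=\gamma(a_S)$. By a union bound over $j$, with probability at least $1-\delta$ the point $\alpha^\circ$ is critical and lies in every $S_j\cap L_j$.

It remains to remove the correction. On this event $\hat\alpha$ exists and $\hat\alpha\le\alpha^\circ$. Suppose the two differ, and put
$$c=\max_k(\alpha^\circ_k-\hat\alpha_k)\ge\eta,\qquad \alpha'=\min\{\alpha^\circ,\ \hat\alpha+(c-\eta)\mathbf 1\}.$$
Then $\alpha'$ lies in every $S_j$, differs from $\alpha^\circ$, and satisfies $\alpha^\circ-\eta\mathbf 1\le\alpha'\le\alpha^\circ$. By (ii) it lies in every $K_j$, and hence in every $C_j$. This contradicts the minimality of $\alpha^\circ$. Therefore $\hat\alpha=\alpha^\circ$. □

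## 4. USING A SAMPLE OF $\mathcal P$

### 4.1 Sampling algorithm

Suppose we are given numbers $r_j\ge\rho_j$. For each contract $j$, draw
$$q=\lceil8\ln(2n/\delta)\rceil\ \text{ groups of }\ \ell_j=\lfloor64r_j/\varepsilon^2\rfloor+1\ \text{ samples.}$$
Let $S_j$ be the set of $\alpha\in\mathcal A$ for which the average of $\tilde x_{ij}(\alpha)$ is at least $(1+6\lambda)\theta_j$ in at least half of these groups. The plan is the least element $\hat\alpha$ of $\bigcap_jS_j$.

**Theorem 2.** *Let $\mathcal P$ be $\varepsilon$-feasible, let $F$ be separable, and let $r_j\ge\rho_j$ for all $j$. With probability at least $1-\delta$, the plan exists and $\tilde x(\hat\alpha)$ is $\varepsilon$-good. Contract $j$ uses $O((1+r_j/\varepsilon^2)\log(n/\delta))$ samples.*

*Proof.* The sets $S_j$ are independent, and they are $j$-monotone by Lemma 1(b). We apply Theorem 1 with
$$K_j=P_j(0),\qquad L_j=P_j(1),\qquad U_j=P_j(14).$$
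Conditions (i) and (ii) follow from Lemma 1(d) and (c).

Let $\alpha$ be critical. Then $\mu_k(\alpha)\ge\theta_k$ for all $k$. By Lemma 1(c), $\mu_k(\alpha)\le(1+15\lambda)\theta_k$ whenever $\alpha_k>0$. Set
$$b_k=\sigma_k\min\{\mu_k(\alpha),(1+\varepsilon)\theta_k\}.$$
Then $d\le b\le(1+\varepsilon)d$, and $\tilde x(\alpha)$ meets $b$, with equality wherever the price is positive. By (1), $\tilde x(\alpha)=x^b$. Hence $\tilde x(\alpha)$ is $\varepsilon$-good and
$$\mathrm{Var}_j[\tilde x_{ij}(\alpha)]\le r_j\mu_j(\alpha)^2 .$$

It remains to verify (2). Call a group *bad* if its average differs from $\mu_j(\alpha)$ by more than $4\lambda\mu_j(\alpha)$. By Chebyshev's inequality, a group is bad with probability at most $16r_j/(\varepsilon^2\ell_j)\le1/4$. Since $\lambda\le1/16$,
$$(1+4\lambda)(1+\lambda)<1+6\lambda<(1-4\lambda)(1+14\lambda).$$
So either error in (2) requires at least half of the groups to be bad. By Hoeffding's inequality, this has probability at most $e^{-q/8}\le\delta/(2n)$. □

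### 4.2 Uniform objectives

When the costs depend only on the contract, the smallest contracts can be served with no forecast.

**Theorem 3.** *Let $\mathcal P$ be $\varepsilon$-feasible and let $F$ be uniform. There is a stateless scheme, with a plan of at most $n$ prices, that is $\varepsilon$-good with probability at least $1-\delta$. It draws no samples for $j$ if $\theta_j\le\varepsilon/(4D)$, and $O(\theta_j^{-1}\varepsilon^{-2}\log(n/\delta))$ otherwise. The total is $O(nD\varepsilon^{-3}\log(n/\delta))$.*

*Proof.* Call $j$ *light* if $\theta_j\le\varepsilon/(4D)$, and *heavy* otherwise. Give each light contract the share $\theta_j$ of every eligible node. This meets its demand, and the light contracts together use at most $\varepsilon/4$ of any node. By Definition 1, $F_j$ is nondecreasing on $[\theta_j,1]$. Jensen's inequality then gives $F_j(\theta_j)\le\mathbb E_j[F_j(x^+_{ij})]$, so a light contract costs no more than under $x^+$.

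Put $\omega=1-\varepsilon/4$. Consider the instance with only the heavy contracts, demands $d_j/\omega$, and costs $u\mapsto F_j(\omega u)$. Since $(1+\varepsilon)\omega\ge1+\varepsilon/2$, the restriction of $x^+$ meets $1+\varepsilon/2$ times these demands. Apply Theorem 2 with accuracy $\varepsilon/2$ and $r_j=1/\theta_j$, and serve $\omega$ times the resulting shares.

The combined shares form an allocation. With probability at least $1-\delta$ it is feasible, and the heavy contracts together cost no more than under $\omega x^+$. Finally, convexity and Definition 1 give, for $u>0$,
$$F_j(u)-F_j(\omega u)\ge(1-\omega)uF_j'(\omega u)\ge\frac{1-\omega}{\omega}\,c_j(\omega u-\theta_j).$$
The outer inequality also holds at $u=0$. For $u=x^+_{ij}$, the right side has nonnegative mean under $\mathbb E_j$. So a heavy contract costs no more under $\omega x^+$ than under $x^+$. □

### 4.3 The representative objective

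For the representative objective we can save a further factor $1/\varepsilon$. We no longer estimate a small contract's delivery to relative accuracy $\varepsilon$. Instead, we cover the error with a *floor*, a share that the contract receives from every eligible node. The floor may over-deliver by a constant factor. However, it adds no variance, and it is large only when the contract's price is high. In that case the slack in the demand pays for it.

Here $g_{ij}(z)$ is $\theta_j(1+z/V_j)$ clipped to $[0,1]$, so $\eta=\lambda\min_jV_j$ is a tick. Define
$$h_j(\alpha)=\min\{1,\ \theta_j(1+\alpha_j/V_j)\},\qquad \phi_j(\alpha)=\lambda\min\{h_j(\alpha),\ 1/D\}.$$
Note that $0\le\tilde x_{ij}(\alpha)\le h_j(\alpha)$. We serve
$$x_{ij}(\alpha)=(1-\lambda)\,\tilde x_{ij}(\alpha)+\phi_j(\alpha).\tag{3}$$
This is an allocation, because the floors at a node sum to at most $\lambda$.

Put
$$\psi_j=\max\{1,\ \min\{1/\theta_j,\ D^2\theta_j\}\}\le D,\qquad m_j=\lceil20\,\psi_j\lambda^{-2}\ln(2n/\delta)\rceil .$$
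Draw $m_j$ samples for $j$, and let $\hat\mu_j(\alpha)$ be the average of $\tilde x_{ij}(\alpha)$ over them. The plan $\hat\alpha$ is the least point common to the sets
$$S_j=\{\alpha\in\mathcal A:\ \hat\mu_j(\alpha)+\phi_j(\alpha)/2\ge(1+4\lambda)\theta_j\}.$$

**Theorem 4.** *Let $\mathcal P$ be $\varepsilon$-feasible and let $F$ be representative, with arbitrary weights. With probability at least $1-\delta$, the plan exists and the allocation $x(\hat\alpha)$ in (3) is $\varepsilon$-good. The total number of samples is $O(nD\varepsilon^{-2}\log(n/\delta))$.*

We first control the deliveries and the floors, and then account for the cost.

**Lemma 3.** *With probability at least $1-\delta$, the plan exists, $x(\hat\alpha)$ is feasible, and $\mu_j(\hat\alpha)\le(1+8\lambda)\theta_j$ whenever $\hat\alpha_j>0$.*

*Proof.* We apply Theorem 1 with
$$K_j=\mathcal A,\qquad L_j=\{\alpha\in\mathcal A:(1-\lambda)\mu_j(\alpha)+\phi_j(\alpha)\ge\theta_j\},\qquad U_j=P_j(7).$$
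These sets and $S_j$ are $j$-monotone, since $\phi_j$ is a nondecreasing function of $\alpha_j$ alone. We have $U_j\subseteq L_j$ because $(1-\lambda)(1+7\lambda)\ge1$. Condition (i) follows from Lemma 1(d), and (ii) is trivial. The conclusion of Theorem 1, together with Lemma 1(c), gives the lemma. So we need only check (2).

Fix $j$ and $\alpha$, and drop them from the notation. Let $a=\lambda\theta+\phi/2$. The estimate $\hat\mu$ averages $m$ independent variables in $[0,h]$ with mean $\mu$. The Chernoff bounds give
$$\Pr[\hat\mu\ge\mu+a]\le\exp\Big(-\frac{ma^2}{h(2\mu+a)}\Big),\qquad \Pr[\hat\mu\le\mu_0-a]\le\exp\Big(-\frac{ma^2}{2h\mu_0}\Big),$$
the second for any $0<\mu_0\le\mu$.

If $\alpha\notin L_j$, then $\phi<\theta$ and $\mu+\phi<\theta/(1-\lambda)\le(1+2\lambda)\theta$. Acceptance therefore requires $\hat\mu\ge\mu+a$. In this case $2\mu+a\le5\theta$.

If $\alpha\in U_j$, take $\mu_0=(1+7\lambda)\theta\le2\theta$. Rejection requires $\hat\mu\le\mu_0-a$.

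Either error thus has probability at most $\exp(-ma^2/(5h\theta))$. If $h\le1/D$, then $a^2=\lambda^2(\theta+h/2)^2\ge2\lambda^2h\theta$. Otherwise $a\ge\lambda\max\{\theta,1/(2D)\}$, and $h\le1$ gives
$$h\theta/a^2\le\lambda^{-2}\min\{1/\theta,\ 4D^2\theta\}.$$
In both cases $h\theta/a^2\le4\psi_j/\lambda^2$. The choice of $m_j$ now gives (2). □

**Lemma 4.** *If the plan exists and $\hat\alpha_j>0$, then $\phi_j(\hat\alpha)<2.51\,\theta_j$.*

*Proof.* All other contracts accept $\hat\alpha-\eta e_j$, so $j$ rejects it. The floor at that point is therefore below $2(1+4\lambda)\theta_j\le2.5\,\theta_j$. One tick raises the floor by at most $\lambda^2\theta_j\le\theta_j/256$. □

*Proof of Theorem 4.* Assume the event of Lemma 3, and write $y=\tilde x(\hat\alpha)$ and $x=x(\hat\alpha)$. Since $\varepsilon=16\lambda$, applying (1) to $x^+$ gives
$$F(y)\le F(x^+)-8\lambda\sum_j\hat\alpha_jd_j.\tag{4}$$

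Under any allocation $u$, contract $j$ costs
$$\frac{V_jd_j}{2}\left(\frac{\mathrm{Var}_j[u_{ij}]}{\theta_j^2}+\Big(\frac{\mathbb E_j[u_{ij}]}{\theta_j}-1\Big)^2\right).$$
Passing from $y$ to $x$ multiplies the variance by $(1-\lambda)^2$. Let $z_j=\mathbb E_j[x_{ij}]/\theta_j-1\ge0$ be the relative surplus. Then
$$F(x)\le F(y)+\tfrac12\sum_jV_jd_jz_j^2.\tag{5}$$

Put $A_j=\hat\alpha_j/V_j$. We claim that $z_j^2\le11\lambda A_j$. Since $x_{ij}\le h_j\le\theta_j(1+A_j)$, we have $z_j\le A_j$. This settles the case $A_j=0$.

If $A_j>0$, Lemma 3 gives
$$z_j\le(1-\lambda)(1+8\lambda)-1+\phi_j/\theta_j\le7\lambda+\phi_j/\theta_j .$$
By Lemma 4, this implies $z_j\le3$. Since $\phi_j\le\lambda\theta_j(1+A_j)$, it also implies $z_j\le8\lambda+\lambda A_j$. Combining the three bounds on $z_j$,
$$z_j^2\le8\lambda z_j+\lambda A_jz_j\le11\lambda A_j .$$

The last term of (5) is thus at most $5.5\lambda\sum_j\hat\alpha_jd_j$. With (4), we obtain $F(x)\le F(x^+)$. □

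## 5. OVERALL ALGORITHM

The schemes of Section 4 share one implementation.

1. **Pre-processing.** Draw the samples that define the sets $S_j$, and start at $\alpha=0$. While some $j$ has $\alpha\notin S_j$, raise $\alpha_j$ by $\eta$. Output $\alpha$.
2. **Online phase.** When node $i$ arrives, compute $\beta_i(\alpha)$ and the shares $\tilde x_{ij}(\alpha)$. Serve these shares for Theorem 2, the combined shares of Section 4.2 for Theorem 3, or the shares (3) for Theorem 4.

**Theorem 5.** *If $\hat\alpha$ exists, pre-processing outputs it after $\sum_j\hat\alpha_j/\eta$ raises.*

*(a) In the setting of Theorem 2, let $\alpha_{\max}$ bound the entries of some optimal multiplier vector for the demands $(1+15\lambda)d$. With probability at least $1-\delta$, the output is $\varepsilon$-good and there are at most $n(1+\alpha_{\max}/\eta)$ raises.*

*(b) In the setting of Theorem 4, whenever $\hat\alpha$ exists there are $O(n^2D\varepsilon^{-2}V_{\max}/V_{\min})$ raises. Serving node $i$ takes $O(|\Gamma(i)|\log(2|\Gamma(i)|))$ operations.*

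*Proof.* The invariant $\alpha\le\hat\alpha$ is maintained. Indeed, if $\alpha\le\hat\alpha$ and $\alpha_j=\hat\alpha_j$, then $\alpha\in S_j$, so $j$ is not raised. The process therefore stops at a point of $\bigcap_jS_j$ below $\hat\alpha$, which must be $\hat\alpha$.

(a) By Theorem 1, $\hat\alpha$ lies below the rounded multiplier vector from the proof of Lemma 1(d).

(b) Put $B=3DV_{\max}/\lambda$. It suffices to show that no price in $\hat\alpha$ exceeds $3nB$. Suppose one does. Then there are $a\ge0$ and a nonempty $T\subseteq J$ such that prices in $T$ exceed $a+3B$ and all other prices are at most $a$.

Every $j\in T$ has $\theta_j>\lambda/(3D)$. Otherwise $h_j\ge3D\theta_j/\lambda$, and so $\phi_j\ge3\theta_j$, contrary to Lemma 4. Hence $V_j/\theta_j<B$ for $j\in T$.

Lower all prices in $T$ by $\eta\le B$. Both before and after this change, each $j\in T$ has $h_j=1$ and marginal value $\alpha_j-F_j'(u)>a+B$ throughout $[0,1]$. Each $k\notin T$ has marginal value at most $a+V_k<a+B$.

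By Lemma 1(a), every node adjacent to $T$ is therefore given entirely to $T$ at both price vectors. Among such splits of the node, the two Lagrangians differ by a constant, so the split is unchanged. The contracts in $T$ thus still accept, and the others accept by monotonicity. This contradicts the minimality of $\hat\alpha$.

Finally, $\beta_i$ is found by sorting the $2|\Gamma(i)|$ breakpoints of a piecewise linear function. □

A run that exceeds these bounds can be stopped and counted as a failure. For well-structured objectives, the ratio $\alpha_{\max}/\eta$ in part (a) plays the role of the stretch.

## 6. LOWER BOUNDS

We now show that the three worst-case bounds cannot be improved. A scheme in this section is any stateless scheme in the sense of Section 2.1. It may choose its samples adaptively, compute without limit, and output a plan of any size. Let $N$ be the largest number of samples that it draws.

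**Theorem 6.** *Let $\varepsilon\le1/2000$ and $\delta\le1/100$. Let $D=4k+1$ for an integer $k\ge1$, and let $n$ be a multiple of $D$. In each case below there is a family of $\varepsilon$-feasible instances, with $n$ contracts and degree bound $D$, such that a scheme succeeding with probability at least $1-\delta$ on every member obeys the stated bound.*

*(a) Let $2000\varepsilon/k\le t\le1/k$. The objective is representative, and at least $4n/5$ contracts have $\theta_j\in[t/2,2t]$. Feasibility alone requires*
$$N=\Omega(nD^2t\,\varepsilon^{-2}\log(n/\delta)).$$
*For $t=1/k$, this is $\Omega(nD\varepsilon^{-2}\log(n/\delta))$.*

*(b) The objective is uniform. An $\varepsilon$-good allocation requires*
$$N=\Omega(nD\varepsilon^{-3}\log(n/\delta)).$$

*(c) Let $k=1$ and $r\ge2$. The objective is separable and all $\rho_j\le r$. An $\varepsilon$-good allocation requires*
$$N=\Omega(nr\varepsilon^{-2}\log(n/\delta)).$$

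Part (c) also shows that, for general separable objectives, no bound in terms of $n$, $\varepsilon$ and $\delta$ alone is possible.

One construction serves all three parts. In (a), set $\xi=\varepsilon/(kt)$. In (b), set $\xi=\varepsilon$ and $t=16\varepsilon/k$. In (c), set $\xi=\varepsilon$ and $t=2/r$. Put $\kappa=96\xi$. In all cases $kt\le1$ and $96\varepsilon\le\kappa\le1/16$.

**The graph.** There are $n/D$ disjoint groups. A group has one *large* contract and $k$ *gadgets*, each made of two pairs of *small* contracts. A *common* node of supply $1$ is adjacent to all contracts in the group. Each small contract has a private node, and the two contracts of a pair also have one shared node. Let $M=kn/D\ge n/5$ be the number of gadgets.

Each gadget has a hidden bit that makes one of its pairs *rich* and the other *poor*. In a poor pair, the two private nodes and the shared node each have supply $t$. In a rich pair, each private node has supply $(1+\kappa)t$ and the shared node has supply $(1-\kappa)t$. Every small contract therefore has $\sigma_j=1+2t$, whatever the bits.

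**The demands.** Small and large contracts have demands
$$d_0=\frac{(3+\kappa)t}{2(1+\varepsilon)}\qquad\text{and}\qquad\frac{1-k\kappa t}{1+\varepsilon},$$
respectively. Note that $3t\le2d_0\le3.5t$, so small contracts have $\theta_j\in[t/2,2t]$. Large contracts have $\theta_j\ge1/2$. In (c), it follows that $\rho_j\le1/\theta_j\le r$ for all $j$.

Let $x^*$ give each private node to its contract and split each shared node evenly. From each common node, it gives $\kappa t/2$ to each poor contract and the rest to the large contract. This allocation uses all the supply and delivers exactly $1+\varepsilon$ times every demand. So every instance is $\varepsilon$-feasible.

**The costs.** In (a), take the representative objective with all $V_j=1$. In (b), small contracts have cost $u+\zeta u^2$ and large contracts have cost $\zeta u^2$. Here $\zeta>0$ satisfies $\zeta\sum_is_i\le\varepsilon tM$. Part (c) uses the costs of (b), except that edges from common nodes to small contracts cost $2u+\zeta u^2$. No cost depends on the bits.

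A plan fixes three numbers for each pair:

- $u\le2$, the sum of its shares of the two private nodes;
- $v\le1$, its total share of the shared node;
- $w$, its total share of the common node.

The pair receives $t(u+v)+w$ if it is poor, and $\kappa t(u-v)$ more if it is rich. Say that the plan *bets* on a gadget if one of its pairs has $t(u+v)+w<2d_0$. The plan can be feasible only if that pair is rich. If both pairs qualify, designate the first.

**Lemma 5.** *A plan that succeeds on some instance of the family bets on at least $M/2$ gadgets.*

*Proof.* On that instance, let $\Sigma\ge0$ be the total surplus of the small contracts. Let $W$ be the total amount that they take from common nodes. We first show that
$$\Sigma\le12\xi tM,\qquad W\le tM/8.\tag{6}$$

In (a) and (b), the demands of the large contracts force $W\le M(\varepsilon/k+\kappa t)\le tM/8$.

In (a), the total supply exceeds the total demand by at most $\varepsilon(7tM+M/k)\le8\xi tM$. This bounds $\Sigma$.

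In (b), the plan costs at least $4d_0M+\Sigma$. It also costs at most $F(x^*)\le(1+\varepsilon)4d_0M+\varepsilon tM$. So $\Sigma\le8\varepsilon tM$.

In (c), the same comparison gives $\Sigma+W\le(8\varepsilon+\kappa)tM\le tM/8$. Each poor pair must take at least $2d_0-3t\ge(\kappa-4\varepsilon)t$ from its common node. Thus $W\ge(\kappa-4\varepsilon)tM$ and $\Sigma\le12\varepsilon tM$. This proves (6).

Now consider the rich pair of a gadget with no bet. If it has $w\le t/2$, then $u+v\ge5/2$, and hence $u-v\ge1/2$. Its surplus is then at least $\kappa t/2=48\xi t$. By (6), there are at most $M/4$ such gadgets. Again by (6), at most $M/4$ rich pairs have $w>t/2$. □

*Proof of Theorem 6.* Choose the bits independently and uniformly. The *transcript* consists of the scheme's coins, queries and samples, and it determines the plan. The distribution of a sample depends on at most one bit, namely that of the queried contract's gadget. The likelihood therefore factors over gadgets, and the bits remain independent given the transcript.

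Let $q_p$ be the posterior probability that the bit $b_p$ of gadget $p$ equals $1$. Define
$$\Phi(q)=(2q-1)\ln\frac{q}{1-q}.$$
This function is nonnegative, symmetric about $1/2$, and decreasing on $(0,1/2]$. We bound $\mathbb E\sum_p\Phi(q_p)$ from both sides.

*Upper bound.* The log-odds $\Lambda_p=\ln(q_p/(1-q_p))$ is the sum of the log-likelihood ratios of the samples drawn for gadget $p$. Conditioning on the transcript shows that $\mathbb E\,\Phi(q_p)=\mathbb E[(2b_p-1)\Lambda_p]$.

Given the bits and the past, the expected contribution of one sample to $\sum_p(2b_p-1)\Lambda_p$ is a Kullback–Leibler divergence. It is zero for a large contract. For a small contract it is at most the corresponding $\chi^2$ divergence, which is at most
$$\frac{\kappa^2t}{1+2t}\Big(1+\frac1{1-\kappa}\Big)\le3\kappa^2t .$$
Hence $\mathbb E\sum_p\Phi(q_p)\le3\kappa^2tN$.

*Lower bound.* By Markov's inequality, with probability at least $1/2$ the failure probability given the transcript is at most $2\delta$. Fix such a transcript. Its plan succeeds on some instance, so by Lemma 5 it makes at least $M/2$ bets.

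Let $\pi_p\in\{q_p,1-q_p\}$ be the posterior probability that the bet on gadget $p$ is wrong. Success requires every bet to be right, so $\prod_p(1-\pi_p)\ge1-2\delta$, where the product is over the bets. This gives $\sum_p\pi_p\le3\delta$. At least $M/4$ bets therefore have $\pi_p\le12\delta/M$. Since $M/\delta\ge100$, each of them satisfies
$$\Phi(q_p)=\Phi(\pi_p)\ge\frac34\ln\frac{M}{14\delta}\ge\frac14\ln\frac M\delta .$$

Combining the two bounds,
$$N\ge\frac{M\ln(M/\delta)}{96\,\kappa^2t}.$$
Substituting $M\ge n/5$ and the values of $\kappa$ and $t$ proves (a), (b) and (c). □

## 7. CONCLUSION

How large a forecast must be depends on the objective. For general separable costs, the supply-to-demand ratio in the theorem of [17] can be replaced by any given bound on the relative variance of the optimal shares. For uniform and representative costs the ratio is not needed. For small $\varepsilon$ and $\delta$, the worst-case totals on $\varepsilon$-feasible instances are $\Theta(nD\varepsilon^{-3}\log(n/\delta))$ and $\Theta(nD\varepsilon^{-2}\log(n/\delta))$, respectively.

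Two questions remain open. The first is whether these sample sizes can be achieved with pre-processing time polylogarithmic in the stretch. The second is whether they extend to the budgeted-bidders problem described in [17], where unequal bids invalidate Lemma 1(b).
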